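\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cG}{\mathcal G}
\newcommand{\bE}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Short Proofs of Exact Recovery by Cycle-Edge Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the exact recovery theorems of Lerman and Shi for cycle-edge message passing, an algorithm for robust synchronization over compact groups. We first treat adversarial corruption by a single induction, which covers both reweighting rules and improves the constants. We then treat uniform corruption, where the original analysis of the exponential rule rests on empirical process theory. We replace that theory by a monotone envelope and an elementary Chernoff bound, and we remove two hypotheses. We also show that the original theorem for this rule under uniform corruption is false as printed, because it bounds a variance where a mean is needed. We prove the corrected statement with the original constants.
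\end{abstract}

\section{Introduction}
Group synchronization asks for unknown group elements, such as camera orientations, given measurements of some of their ratios. When many measurements are wrong, the main task is to find out which ones. The cycle-edge message passing (CEMP) algorithm of Lerman and Shi \cite{LS} does this by repeatedly averaging the inconsistencies of 3-cycles. Their central result is that CEMP converges linearly to the true corruption levels. It has an adversarial form \cite[Theorems 1 and 2]{LS} and a form for uniform corruption \cite[Theorems 6 and 7]{LS}. Our goal is a simpler proof of both.

Section~\ref{sec:problem} states the problem, Section~\ref{sec:idea} describes the ideas, Section~\ref{sec:contrib} lists what is proved, and Section~\ref{sec:org} outlines the paper.

\subsection{Problem Formulation}\label{sec:problem}
Let $\cG$ be a nontrivial group with identity $e_\cG$, compact with respect to a bi-invariant metric $d_\cG\le1$. Write $|g|=d_\cG(g,e_\cG)$. The vertices of a graph $G([n],E)$ carry unknown elements $g_i^*\in\cG$. On each edge we observe $g_{ij}=g_{ji}^{-1}$, which may differ from the true ratio $g_{ij}^*=g_i^*g_j^{*-1}$. The \emph{corruption level} of the edge is
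\[
s_{ij}^*=d_\cG(g_{ij},g_{ij}^*).
\]
An edge is good if $s_{ij}^*=0$ and bad otherwise. The aim is to compute $s^*\in\mathbb R^E$. If the good edges form a connected graph, multiplying ratios along a spanning tree of good edges then gives the $g_i^*$, up to a common right factor. Throughout, $\|\cdot\|$ is the maximum norm on $\mathbb R^E$.

\subsection{Short Description of the Proofs}\label{sec:idea}
Each step of CEMP is a weighted average of nonnegative numbers, and the good cycles contribute exactly $s_{ij}^*$. Under adversarial corruption these cycles keep a fixed share of the weight, so the estimate is always at least a fixed multiple of $s^*_{ij}$. A cycle with large true corruption therefore has small weight, and this bounds the next error.

Under uniform corruption most cycles may be bad, and one must control a random sum whose terms change at every iteration. We bound each term by its supremum over all later values of the reweighting parameter. The resulting sum can only decrease with time, so one tail bound per edge covers all iterations.

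\subsection{Contribution of This Work}\label{sec:contrib}
\textbf{Adversarial corruption:} One induction proves \cite[Theorems 1 and 2]{LS} and applies to general reweighting functions. The tolerated fraction of bad cycles per edge rises from $1/4$ to $1/3$ for the threshold rule, and from $1/5$ to $0.219$ for the exponential rule.

\noindent\textbf{Uniform corruption:} One argument proves \cite[Theorem 6]{LS} and the corrected \cite[Theorem 7]{LS}. Its only concentration inequality is proved in two lines. The regularity assumption and the separate sample size assumption of the latter theorem are not needed.

\noindent\textbf{A necessary correction:} We do not prove \cite[Theorem 7]{LS} as printed, since it has a counterexample. The correction is the one its original proof requires. The printed statement does follow from ours for all four groups worked out in \cite{LS}, with the variance bounds given there, except for $\mathbb Z_2$ at convergence rates $r<1/500$. The counterexample lies in this range.

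\subsection{Organization of the Paper}\label{sec:org}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:cemp} defines CEMP. Sections~\ref{sec:adv} and~\ref{sec:ucm} treat the two corruption models, and Section~\ref{sec:end} concludes. The appendix concerns the printed form of \cite[Theorem 7]{LS} and is not used in our proofs.

\section{Related Works}\label{sec:related}
This section describes the original proofs and later developments, and records which ideas we borrow.

\subsection{The Original Analysis}
CEMP grew out of a method for camera location estimation \cite{AAB}. For adversarial corruption, \cite{LS} gives a separate induction for each rule. Those proofs are already elementary, and our gain there is one shorter argument with better constants.

For the uniform corruption model of Wang and Singer \cite{WS}, the proofs in \cite{LS} are much longer. They establish concentration of the number of edges, the number of cycles per edge and the fraction of bad cycles. For the exponential rule they also bound the supremum of an empirical process. This takes Bousquet's inequality \cite{Bou}, symmetrization, Dudley's entropy integral, an explicit covering and an estimate on a quantile function. We use none of these steps.

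Several ingredients do come from \cite{LS}: Lemma~\ref{lem:tri}, induction on the maximal error, the formula for the mean of the initial estimate, and the shift invariance of exponential weights. Monotonicity in time is also used there, for the threshold rule only. We reprove everything we need.

\subsection{Later Developments}
Li, Shi and Lerman \cite{Long} extend the uniform theory to longer cycles, where the empirical process has dependent terms. They also improve the sample complexity of CEMP for $SO(3)$. Duncan and Kileel \cite{DK} carry CEMP and its linear convergence over to hypergraphs. Shi, Wyeth and Lerman \cite{DESC} give a short recovery proof for the global minimizer of a related quadratic program, which does not address the CEMP iterates.

The closest precedent for Section~\ref{sec:adv} is \cite[Theorem 2.1]{CS}, on camera locations with exponential weights. It pairs a decaying upper bound on good edges with a multiplicative lower bound on bad edges. We use the same kind of lower bound to obtain convergence on all edges, for general weights. Envelope functions are a standard device, and Lemma~\ref{lem:tail} is the usual Chernoff argument \cite{BLM}.

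\section{Cycle-Edge Message Passing (CEMP)}\label{sec:cemp}
For $ij\in E$, the set $N_{ij}=\{k: ik,jk\in E\}$ indexes the 3-cycles through $ij$. Let $G_{ij}$ consist of the $k\in N_{ij}$ for which $ik$ and $jk$ are both good, and let $B_{ij}=N_{ij}\setminus G_{ij}$. The \emph{inconsistency} of a cycle is
\[
d_{ij,k}=|g_{ij}g_{jk}g_{ki}|=d_\cG(g_{ij},g_{ik}g_{kj})\in[0,1].
\]
Given a nonincreasing function $f\ge 0$, a number $\beta>0$ and a vector $s\in\mathbb R^E$, define
\begin{equation}\label{eq:T}
(T_\beta s)_{ij}=\frac{\sum_{k\in N_{ij}}w_k\,d_{ij,k}}{\sum_{k\in N_{ij}}w_k},
\qquad w_k=f(\beta s_{ik})f(\beta s_{jk}).
\end{equation}
CEMP with positive parameters $\beta_0,\beta_1,\dots$ is the iteration
\[
s_{ij}(0)=\frac1{|N_{ij}|}\sum_{k\in N_{ij}}d_{ij,k},\qquad s(t+1)=T_{\beta_t}s(t).
\]
There are two standard rules, and we attach a constant $a$ to each:
\[
\text{Rule A:}\quad f(x)=\one_{\{x\le1\}},\ \ a=1;\qquad\qquad
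\text{Rule B:}\quad f(x)=e^{-x},\ \ a=\tfrac14 .
\]

\begin{lemma}\label{lem:tri}
For $ij\in E$ and $k\in N_{ij}$, we have $|d_{ij,k}-s_{ij}^*|\le s_{ik}^*+s_{jk}^*$.
\end{lemma}
\begin{proof}
Since $s_{ij}^*=d_\cG(g_{ij},g_{ik}^*g_{kj}^*)$, the left side is at most
\[
d_\cG(g_{ik}g_{kj},g_{ik}^*g_{kj}^*)\le d_\cG(g_{ik}g_{kj},g_{ik}^*g_{kj})+d_\cG(g_{ik}^*g_{kj},g_{ik}^*g_{kj}^*)=s_{ik}^*+s_{jk}^*.\qedhere
\]
\end{proof}

In particular, $d_{ij,k}=s_{ij}^*$ for $k\in G_{ij}$. Hence, whenever $W:=\sum_{k\in G_{ij}}w_k$ is positive,
\begin{equation}\label{eq:err}
|(T_\beta s)_{ij}-s_{ij}^*|\le\frac1W\sum_{k\in B_{ij}}w_k\,(s_{ik}^*+s_{jk}^*).
\end{equation}

\section{Theory for Adversarial Corruption}\label{sec:adv}
Here the bad measurements are arbitrary. We assume that every $N_{ij}$ is nonempty and that
\[
\lambda:=\max_{ij\in E}|B_{ij}|/|N_{ij}|<1 .
\]
We prove a theorem for general $f$ and then specialize it to the two rules.

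\begin{theorem}\label{thm:adv}
Let $f:[0,\infty)\to[0,1]$ be nonincreasing, with $K:=\sup_{u,v\ge0}(u+v)f(u)f(v)$ finite. Let $a>0$ satisfy $f(a)>0$, and put
\[
\sigma=\frac{\lambda}{(1-\lambda)f(a)^2},\qquad \kappa=\frac{K\sigma(1+\sigma)}a .
\]
If $\lambda\beta_0\le a$ and $\kappa\beta_{t+1}\le\beta_t$ for all $t\ge0$, then for all $t\ge0$
\[
\|s(t)-s^*\|\le a/\beta_t\qquad\text{and}\qquad s^*\le(1+\sigma)\,s(t)\ \text{ entrywise}.
\]
\end{theorem}
\begin{proof}
We prove both claims by induction. The number $s_{ij}(0)$ is an average of terms in $[0,1]$, and a fraction at least $1-\lambda\ge1/(1+\sigma)$ of them equal $s_{ij}^*$. This gives both claims for $t=0$.

Assume them at time $t$ and fix $ij\in E$. By the first claim, $w_k\ge f(a)^2$ for $k\in G_{ij}$, so $W>0$ and $|B_{ij}|\le\sigma W$. Thus the denominator in \eqref{eq:T} is at most $(1+\sigma)W$, while the numerator is at least $Ws_{ij}^*$. This is the second claim at time $t+1$. By \eqref{eq:err} and the second claim at time $t$,
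\[
|s_{ij}(t+1)-s_{ij}^*|\le\frac{1+\sigma}W\sum_{k\in B_{ij}}w_k\big(s_{ik}(t)+s_{jk}(t)\big)
\le(1+\sigma)\,\sigma\,\frac K{\beta_t}\le\frac a{\beta_{t+1}}.\qedhere
\]
\end{proof}

\begin{corollary}[{\cite[Theorems 1 and 2]{LS}}]
Let $\beta_t=\beta_0r^t$. Then $\|s(t)-s^*\|\le a/(\beta_0r^t)$ for all $t\ge0$ in each of the following cases.
\begin{itemize}
\item[(A)] Rule A, with $\lambda<1/4$, $\beta_0\le1/\lambda$ and $1<r<1/(4\lambda)$.
\item[(B)] Rule B, with $\lambda<1/5$, $\beta_0\le1/(4\lambda)$ and $1<r<(1-\lambda)/(4\lambda)$.
\end{itemize}
\end{corollary}
\begin{proof}
For Rule A, $K=2$ and $\kappa=2\lambda/(1-\lambda)^2\le4\lambda$. For Rule B, put $\ell=\lambda/(1-\lambda)<1/4$. Then $K=1/e$ and $\kappa=4\ell(e^{-1/2}+\ell)\le4\ell$. In both cases $\kappa r\le1$.
\end{proof}

\begin{remark}
Linear convergence is available whenever $\kappa<1$. For Rule B this holds if $\lambda\le0.219$. For Rule A, let $b\le\sigma W$ be the number of bad cycles with weight one. Keeping the exact denominator $W+b$ in \eqref{eq:err} bounds the error by $\frac b{W+b}\cdot\frac{2(1+\sigma)}{\beta_t}\le\frac{2\sigma}{\beta_t}$. So one may take $\kappa=2\lambda/(1-\lambda)$, which is less than $1$ for all $\lambda<1/3$.
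\end{remark}

\section{Exact Recovery Under Uniform Corruption}\label{sec:ucm}
In this section $\lambda$ may be close to $1$. Section~\ref{sec:model} defines the model, Section~\ref{sec:main} states the result and Section~\ref{sec:proof} proves it. Section~\ref{sec:orig} derives the statements of \cite{LS}, and Section~\ref{sec:sample} estimates the sample complexity.

\subsection{The Uniform Corruption Model}\label{sec:model}
Let $n\ge3$, $0<p\le1$ and $0<q<1$. (If $q=0$, all inconsistencies vanish and there is nothing to estimate.) In UCM$(n,p,q)$, each pair is an edge with probability $p$. Its measurement equals $g_{ij}^*$ with probability $q_g=1-q$ and is otherwise drawn from the Haar measure. All choices are independent.

Let $U$ be Haar distributed and $z_\cG=\bE|U|$. Let $\xi,\xi'$ be independent copies of the corruption level of an edge, and put
\[
Y=\xi+\xi',\qquad q_*=\Pr(\xi=0),\qquad \rho=\frac{1-q_*^2}{q_*^2},\qquad m=(n-2)p^2 .
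\]
We write $\Pr_+$ and $\bE_+$ for probability and expectation given $Y>0$, that is, for a bad cycle.

\subsection{Main Result}\label{sec:main}
The function $h(x)=xe^{1-x}$ increases on $[0,1]$ to $h(1)=1$ and then decreases. Its nonincreasing envelope is $F(x)=h(\max\{x,1\})$. For $u,v\ge0$ define
\begin{align*}
\text{Rule A:}\quad&\Psi(u,v)=\one_{\{u,v\le2\}},&\gamma&=1/\beta_0-(1-q_g^2)z_\cG;\\
\text{Rule B:}\quad&\Psi(u,v)=F(u+v),&\gamma&=1/(4\beta_0).
\end{align*}
For both rules, $\Psi$ takes values in $[0,1]$, is nonincreasing in each variable, and satisfies
\begin{equation}\label{eq:env}
(u+v)\,f(u-a)f(v-a)\le4af(a)^2\,\Psi(u,v).
\end{equation}
Indeed, for Rule A this says that $u+v\le4$ when $u,v\le2$, and for Rule B it says that $h\le F$. Finally, set
\[
H(\beta)=\bE_+\Psi(\beta\xi,\beta\xi'),\qquad \tilde\beta=aq_g^2/\gamma .
\]

\begin{theorem}\label{thm:ucm}
Let $0<r<1$ and let the data follow UCM$(n,p,q)$. Run CEMP with Rule A or Rule B, where
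\begin{equation}\label{eq:hyp}
\gamma>0,\qquad \tilde\beta\ge\min\{1,16\rho\}\,\beta_1,\qquad \rho H(\beta_1)\le\frac{3r}{16},
\end{equation}
and $\beta_{t+1}=\beta_t/r$ for $t\ge1$. Then, with probability at least
\begin{equation}\label{eq:prob}
1-n^2p\left(e^{-m\gamma^2/5}+\tfrac12e^{-mrq_*^2/256}+\tfrac12e^{-m(1-q_*^2)/16}\right),
\end{equation}
we have $\|s(t)-s^*\|<a\,r^{t-1}/\beta_1$ for all $t\ge1$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:ucm}}\label{sec:proof}
We first prove a tail bound. We then apply it twice, to show that the update contracts and to locate the initial estimate.

\subsubsection{Preliminary Results}
\begin{lemma}\label{lem:tail}
Let $X_1,\dots,X_N\le1$ be independent, with $\bE X_k\le-\mu$ and $\bE X_k^2\le b$, where $0<\mu\le2b$. Then $\Pr(\sum_kX_k\ge0)\le e^{-N\mu^2/(4b)}$.
\end{lemma}
\begin{proof}
Let $\theta=\mu/(2b)\le1$. Since $e^x\le1+x+x^2$ for $x\le1$, we have $\bE e^{\theta X_k}\le1-\theta\mu+\theta^2b\le e^{-\mu^2/(4b)}$. Apply Markov's inequality to $e^{\theta\sum_kX_k}$.
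\end{proof}

\begin{proposition}\label{prop:contract}
Let $\beta>0$ and $0<r<1$ satisfy $\rho H(\beta)\le3r/16$. With probability at least $1-\frac12n^2p\,e^{-mrq_*^2/256}$, every $G_{ij}$ is nonempty and, simultaneously for all $\tau\ge\beta$ and $s\in\mathbb R^E$,
\begin{equation}\label{eq:contract}
\|s-s^*\|\le a/\tau\quad\Longrightarrow\quad\|T_\tau s-s^*\|<ra/\tau .
\end{equation}
\end{proposition}
\begin{proof}
Condition on $ij\in E$. For $k\ne i,j$, let $X_k$ equal $\Psi(\beta s_{ik}^*,\beta s_{jk}^*)$ if $k\in B_{ij}$, equal $-r/4$ if $k\in G_{ij}$, and vanish otherwise. These $n-2$ variables are independent. As $\Psi^2\le\Psi$,
\[
\bE X_k=p^2q_*^2\Big(\rho H(\beta)-\frac r4\Big)\le-\frac{rp^2q_*^2}{16},\qquad
\bE X_k^2\le p^2q_*^2\Big(\rho H(\beta)+\frac{r^2}{16}\Big)\le\frac{rp^2q_*^2}4 .
\]
Apply Lemma~\ref{lem:tail} and sum over the $\binom n2$ pairs, each of which is an edge with probability $p$. With the stated probability,
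\begin{equation}\label{eq:event}
\sum_{k\in B_{ij}}\Psi(\beta s_{ik}^*,\beta s_{jk}^*)<\frac r4\,|G_{ij}|\qquad\text{for all }ij\in E.
\end{equation}
In particular, no $G_{ij}$ is empty.

Now let $\tau\ge\beta$ and $\|s-s^*\|\le a/\tau$. The weights in $T_\tau s$ satisfy $W\ge f(a)^2|G_{ij}|$ and $w_k\le f(\tau s_{ik}^*-a)f(\tau s_{jk}^*-a)$. Hence \eqref{eq:err} and \eqref{eq:env} give
\[
|(T_\tau s)_{ij}-s_{ij}^*|\le\frac{4a}{\tau|G_{ij}|}\sum_{k\in B_{ij}}\Psi(\tau s_{ik}^*,\tau s_{jk}^*).
\]
Since $\Psi$ is nonincreasing, \eqref{eq:event} shows that this is less than $ra/\tau$.
\end{proof}

\begin{proposition}\label{prop:init}
Let $\gamma>0$ and $\bar s_{ij}=q_g^2s_{ij}^*+(1-q_g^2)z_\cG$. With probability at least $1-n^2p\,e^{-m\gamma^2/5}$, every edge with $N_{ij}\neq\emptyset$ satisfies $|s_{ij}(0)-\bar s_{ij}|\le\gamma$.
\end{proposition}
\begin{proof}
Both numbers lie in $[0,1]$, so we may assume $\gamma\le1$. Condition on $ij\in E$ and on $g_{ij}$. Given $k\in N_{ij}$, with probability $q_g^2$ neither $g_{ik}$ nor $g_{kj}$ was redrawn, and then $d_{ij,k}=s_{ij}^*$. Otherwise $g_{ik}g_{kj}$ is Haar distributed. Thus $d_{ij,k}$ has mean $\bar s_{ij}$, and its variance is at most $1/4$.

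For either choice of sign, the variables $X_k=\one_{\{k\in N_{ij}\}}\big(\pm(d_{ij,k}-\bar s_{ij})-\gamma\big)$ therefore satisfy Lemma~\ref{lem:tail} with $\mu=p^2\gamma$ and $b=5p^2/4$. Sum over the two signs and over all pairs, as before.
\end{proof}

\subsubsection{Completion of the Proof}
We work on the events of Proposition~\ref{prop:init} and of Proposition~\ref{prop:contract} with parameters $(\beta_1,r)$. Rescale the initial estimate by setting
\[
\tilde s_{ij}=\big(s_{ij}(0)-(1-q_g^2)z_\cG\big)/q_g^2 .
\]
Then
\[
\|\tilde s-s^*\|\le\gamma/q_g^2=a/\tilde\beta\qquad\text{and}\qquad s(1)=T_{\beta_0}s(0)=T_{\tilde\beta}\tilde s .
\]
For Rule A, the last equality holds because $\beta_0s_{ij}(0)\le1$ is equivalent to $\tilde\beta\tilde s_{ij}\le1$. For Rule B, it holds because $\beta_0s_{ij}(0)-\tilde\beta\tilde s_{ij}$ is a constant, which cancels in \eqref{eq:T}.

If $\tilde\beta\ge\beta_1$, then \eqref{eq:contract} with $\tau=\tilde\beta$ gives $\|s(1)-s^*\|<a/\beta_1$. Otherwise \eqref{eq:hyp} gives $16\rho\le\tilde\beta/\beta_1<1$. Since $H\le1$, Proposition~\ref{prop:contract} then also applies with parameters $(\tilde\beta,16\rho)$, at the cost of the last term in \eqref{eq:prob}. It yields $\|s(1)-s^*\|<16\rho a/\tilde\beta\le a/\beta_1$.

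Finally, \eqref{eq:contract} with $\tau=\beta_t$ turns $\|s(t)-s^*\|<a/\beta_t$ into $\|s(t+1)-s^*\|<a/\beta_{t+1}$ for every $t\ge1$. This proves the theorem. \qed

\subsection{Derivation of the Original Statements}\label{sec:orig}
The hypotheses of \cite{LS} are phrased with quantities other than $H$. For Rule A, the quantity is $P_{\max}(x)=\Pr_+(\max\{\xi,\xi'\}\le x)$, and $H(\beta)=P_{\max}(2/\beta)$. For Rule B, we must distinguish
\[
V^*(\beta)=\sup_{\tau\ge\beta}\operatorname{Var}_+h(\tau Y)\qquad\text{from}\qquad M(\beta)=\sup_{\tau\ge\beta}\bE_+h(\tau Y).
\]
By continuity, the suprema over $\tau>\beta$ are the same. Since $0\le h\le1$, we have $V^*\le M$.

Theorem 7 of \cite{LS} allows any function $V\ge V^*$. Its proof relies on \cite[Lemma 6]{LS}, which bounds the empirical means of $h(\tau Y)$ by $V(\beta)+o(1)$. However, the proof of that lemma bounds only the \emph{centered} empirical means. By the law of large numbers, the lemma requires $V\ge M$. We adopt this reading, and Appendix~\ref{app:counter} shows that the theorem fails with $V\ge V^*$ alone.

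\begin{corollary}[{\cite[Theorem 6, and Theorem 7 corrected]{LS}}]\label{cor:ucm}
The conclusion of Theorem~\ref{thm:ucm} holds if \eqref{eq:hyp} is replaced by either of the following.
\begin{itemize}
\item[(A)] Rule A, with $0<\dfrac1{\beta_0}-(1-q_g^2)z_\cG\le\dfrac{q_g^2}{4\beta_1}$ and $P_{\max}\Big(\dfrac2{\beta_1}\Big)<\dfrac r{32\rho}$.
\item[(B)] Rule B, with $0<\dfrac1{\beta_0}\le\dfrac{q_g^2}{16\rho\beta_1}$ and $M(\beta_1)\le V(\beta_1)<\dfrac r{32\rho}$.
\end{itemize}
\end{corollary}

For part (B) we need to know that the envelope loses only a constant factor. This follows from the invariance of the Haar measure.

\begin{lemma}\label{lem:six}
For Rule B, $H(\beta)\le6M(\beta)$ for all $\beta>0$.
\end{lemma}
\begin{proof}
Since $F(x)\le h(x)+\one_{\{x\le1\}}$, it suffices to show that $\Pr_+(Y\le1/\beta)\le5M(\beta)$. Under $\Pr_+$, the law of $Y$ is a sum $\nu_1+\nu_2$ of measures on $(0,\infty)$. Here $\nu_l$ is a multiple of the law of $|U|$, restricted to $(0,\infty)$, where $U$ is Haar distributed on $\cG^l$ and $|(g,g')|=|g|+|g'|$.

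Fix $l$. By compactness, the ball $\{g\in\cG^l:|g|\le1/\beta\}$ has an element $g_0$ with largest $y=|g_0|$. If $y=0$, then $\nu_l((0,1/\beta])=0$. Otherwise the ball is covered by $\{|g|<y/2\}$ and the shell $\{y/2\le|g|\le3y/2\}$, and multiplication by $g_0$ maps the first set into the second. Since $h\ge4/5$ on $[1/2,3/2]$ and $1/y\ge\beta$,
\[
\nu_l\big((0,1/\beta]\big)\le2\,\nu_l\big([y/2,3y/2]\big)\le\tfrac52\,\bE_+h(Y/y)\le\tfrac52M(\beta).
\]
Add the bounds for $l=1,2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ucm}]
In case (A), $\tilde\beta\ge4\beta_1$ and $\rho H(\beta_1)<r/32$. In case (B), $\tilde\beta=q_g^2\beta_0\ge16\rho\beta_1$, and $\rho H(\beta_1)<6r/32$ by Lemma~\ref{lem:six}. So \eqref{eq:hyp} holds.
\end{proof}

The bound \eqref{eq:prob} also implies the probability bounds of \cite{LS}. Let $q_{\min}=\min\{q_*^2,1-q_*^2\}$. In case (A), it has the form
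\[
1-n^2p\,e^{-\Omega(\gamma^2p^2n)}-n^2p\,e^{-\Omega(q_{\min}p^2n)},
\]
where the last implied constant contains a factor $r$, as it does in the original proof. In case (B), $rq_*^2>32(1-q_*^2)V(\beta_1)$, so \eqref{eq:prob} is at least
\[
1-n^2p\,e^{-\Omega(p^2n/\beta_0^2)}-n^2p\,e^{-\Omega(V(\beta_1)(1-q_*^2)p^2n)}-n^2p\,e^{-\Omega(q_{\min}p^2n)},
\]
with absolute constants. Two hypotheses of \cite[Theorem 7]{LS} were never used: the bound $n/\log n=\Omega\big((1-q_*^2)/(p^2q_*^4r^2)\big)$, and the condition on the support of the corruption levels or on the quantile function of $Y$.

\subsection{Sample Complexity Estimates}\label{sec:sample}
Theorem~\ref{thm:ucm} allows $\tilde\beta=\beta_1$, which helps as $q_g\to0$. Suppose that $\Pr(|U|\le x)=O(x^D)$ for some $D>0$. Then $q_*=q_g$ and $\varphi(\beta):=\bE e^{-\beta|U|/2}=O(\beta^{-D})$. Both rules satisfy $\Psi(u,v)\le e^{2-(u+v)/2}$, so
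\[
\rho H(\beta)\le e^2\big((1+\varphi(\beta)/q_g)^2-1\big).
\]
For fixed $r$ we may therefore take $\tilde\beta=\beta_1$ of order $q_g^{-1/D}$, and $\gamma$ is then of order $q_g^{2+1/D}$. By \eqref{eq:prob}, recovery holds with high probability once
\[
n/\log n\ge C\,p^{-2}q_g^{-4-2/D},
\]
where $C$ depends only on $r$ and $(\cG,d_\cG)$. The exponent of $1/q_g$ is $6$ for $SO(2)$ and $14/3$ for $SO(3)$, while those listed in \cite{LS} range from $8$ to $12$. The exponent $14/3$ was obtained earlier in \cite{Long}, with $p^{-2-\epsilon}$ in place of $p^{-2}$.

\section{Conclusion}\label{sec:end}
Exact recovery by CEMP follows from \eqref{eq:err} and one further observation for each model: a multiplicative lower bound under adversarial corruption, and a monotone envelope under uniform corruption. We have not revisited the extensions of the adversarial theorems to noise and to $q_*$ near $1$ \cite[Theorems 3--5, 8 and 9]{LS}. We do not know the largest $\lambda$ that CEMP tolerates, nor whether it attains the dependence $q_g^{-2}$ proved in \cite{DESC} for a different estimator.

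\appendix
\section{The Printed Form of Theorem 7 of Lerman and Shi}
The printed theorem is Corollary~\ref{cor:ucm}(B) with $V\ge V^*$ in place of $V\ge M$. It carries the probability bound and the two extra hypotheses quoted at the end of Section~\ref{sec:orig}.

\subsection{A Counterexample}\label{app:counter}
Take $\cG=\mathbb Z_2$ with the discrete metric, $p=1$ and $q=1/2$, so that $q_*=3/4$ and $\rho=7/9$. Take $V(x)=6e^{-x}$, as in \cite[Section 6.7]{LS}. This function dominates $V^*$, because $Y\ge1$ under $\Pr_+$ and so $V^*(x)\le F(x)^2\le4e^{-x}$. Set
\[
\beta_1=150,\qquad r=\beta_1e^{-\beta_1},\qquad \beta_0=16\rho\beta_1/q_g^2 .
\]
Then $V(\beta_1)<r/(32\rho)$, since $6<1350/224$. The two extra hypotheses hold for large $n$, the second because every bad edge has corruption level $1$. The printed theorem thus asserts that, with probability tending to $1$ as $n\to\infty$,
\begin{equation}\label{eq:false}
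\|s(1)-s^*\|<\frac1{4\beta_1}\qquad\text{and}\qquad\|s(2)-s^*\|<\frac r{4\beta_1}=\frac{e^{-\beta_1}}4 .
\end{equation}

For each $k\ge3$, exactly one of the edges $1k$ and $2k$ is bad with probability $3/8$. So, with probability tending to $3/4$, the edge $12$ is good and at least a third of all $k$ are of this type. Each such $k$ has $d_{12,k}=1$. All entries of $s(1)$ lie in $[0,1]$, so all weights in $T_{\beta_1}s(1)$ are at most $1$. If the first inequality in \eqref{eq:false} holds, each such $k$ has weight at least $e^{-\beta_1-1/4}$. Therefore
\[
s_{12}(2)\ge\tfrac13e^{-\beta_1-1/4}>\tfrac14e^{-\beta_1},
\]
while $s_{12}^*=0$. Hence \eqref{eq:false} fails with probability at least $3/4-o(1)$.

\subsection{The Four Standard Groups}
We check the functions $V$ and the metrics chosen in \cite[Section 6.7]{LS}. Whenever $H(\beta_1)\le6V(\beta_1)$, the printed hypotheses imply \eqref{eq:hyp}, and the printed conclusion follows from Theorem~\ref{thm:ucm}. Since a bad cycle contains a bad edge and $F$ is nonincreasing, $H(x)\le\bE\big[F(x|U|)\bigm|U\ne e_\cG\big]$.

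\begin{itemize}
\item For $S_N$, $V(x)=F(x/N)^2$. A nontrivial permutation moves at least two points, so $H(x)\le F(2x/N)\le V(x)$.
\item For $SO(2)$, $V(x)\ge e^2/(4x)$. Here $|U|$ is uniform on $[0,1]$ and $\int_0^\infty F=3$, so $H(x)\le3/x\le6V(x)$.
\item For $SO(3)$, $V(x)\ge14/x^2$. The density of $|U|$ is $1-\cos\pi y\le\pi^2y^2/2$, and $\int_0^\infty y^2F(y)\,dy=49/3$. So $H(x)\le\min\{1,81/x^3\}\le6V(x)$.
\item For $\mathbb Z_2$, $V(x)=6e^{-x}$, and $H(x)\le F(x)\le6V(x)$ for $x\le13$. For $x>13$ we use $\rho\le3$ to get $\rho H(x)\le3F(13)<3\cdot10^{-4}$. This is at most $3r/16$ when $r\ge1/500$, so \eqref{eq:hyp} holds for all such $r$.
\end{itemize}

\end{document}
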